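# Reset Makes Rover Over-subscription Planning Approximable in Quasi-polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic over-subscription planning, an agent divides limited resources among more sub-tasks than it can complete, and each sub-task is an MDP. Known exact hierarchical methods are exponential in the number of sub-tasks, even under the *reset* assumption that an aborted sub-task returns to its initial state. We study rover-type problems. Their sub-tasks share only a position and any number of consumable resources, driving costs are deterministic and proportional to distance, and actions may require minimum resource levels. Under reset, we turn any $\alpha$-approximation for deterministic orienteering into an $(\alpha+1+\epsilon)$-approximation of the optimal adaptive policy, without exceeding any budget. The running time is quasi-polynomial in the input length and the number of resource states. The ratio is $3+\epsilon$ on undirected maps and constant on directed maps, whatever the number of resources. We then show that neither natural alternative to reset will do. If sub-tasks can be resumed, or if each can be attempted only once, the optimal value has no quasi-polynomial constant-factor approximation unless NP has quasi-polynomial algorithms.

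## Introduction

Meuleau, Brafman and Benazera (2006) model a stochastic over-subscription planning problem (SOSP) as a two-level hierarchy. A root process moves a rover between sites, and a child MDP describes the work at each site. Under their *reset* assumption, a child loses its progress when control returns to the root. They prove that solving the parts in turn, with the root's values used as rewards for aborting a child, then converges to a global optimum.

Their root must still remember which sub-tasks are done, so it has at least $2^n$ states for $n$ sub-tasks. They ask which restrictions would let the cost of planning depend on the local sub-domains rather than on the global state space. They also suggest attempting each sub-task only once as a reasonable simplification.

We answer this question for approximate planning in rover-type problems. In these problems the shared state consists of a position and $d$ consumable resources, driving costs are deterministic and proportional to distance, and more resource never hurts. Let $I$ be the input length plus the number of resource states. This is the size of the local sub-domains, up to a polynomial. We prove three results.

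1. **Reset.** Given an $\alpha$-approximation for orienteering on the map, we compute an $(\alpha+1+\epsilon)$-approximate policy in time $2^{\mathrm{polylog}\,I}$ for fixed $\epsilon$. The budgets are met exactly, and the ratio does not depend on $d$. If the policy may use $1+\epsilon$ times the budgets, the time is polynomial for fixed $d$ and $\epsilon$ (Theorem 1).
2. **Resume.** If aborted sub-tasks keep their progress, no constant ratio is possible in time $2^{\mathrm{polylog}\,I}$, even with one resource and no driving (Theorem 2).
3. **Visit-once.** The same is true if each sub-task may be attempted only once, with no driving and the number of resources unrestricted (Theorem 3).

The two negative results assume that NP has no quasi-polynomial algorithms.

Orienteering is the deterministic core of over-subscription planning (Smith 2004), and it is a special case of our problem. So under reset, uncertain outcomes, controllable sub-tasks, retries and multiple resources together add only $1+\epsilon$ to the approximation ratio, at a quasi-polynomial cost in time. To our knowledge, no constant ratio has been published even for two resources and sub-tasks that consist of a single job with correlated size and reward.

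The algorithm keeps the architecture of the hierarchical methods. Children are solved against abort values, and the root routes between them. However, the root never reads which sub-tasks are done.

## Problem Formulation

### Rover SOSPs

There are $n$ sites, including a start site. The distance $\rho(x,z)$ is a non-negative integer. It satisfies $\rho(z,z)=0$ and the triangle inequality, but need not be symmetric. There are $d$ resources with integer budgets $B=(B_1,\dots,B_d)$, where $B_j\ge1$. Driving from $x$ to $z$ consumes $\kappa\rho(x,z)$, for a fixed non-zero vector $\kappa\in\mathbb N^d$. By *no driving* we mean $\rho\equiv0$. Vectors are compared coordinatewise.

Each site has a sub-process, specified as follows.

- It has finitely many private states, one of them initial. Some are *exit states*, in which the action *Abort* returns control to the root.
- Every other action belongs to a private state and has a *threshold* in $\mathbb N^d$. It is applicable when the remaining resources are at least the threshold.
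- An action draws a next private state and a consumption vector in $\mathbb N^d$ from a given joint rational distribution. If the consumption exceeds what remains of some resource, there is an *overrun*. The next state is not reached and the mission ends.
- Each private state has a non-negative *quality*. The initial state has quality 0.

The planner may also stop the mission at any time. Its utility is the sum, over sites, of the highest quality reached there. The usual one-time reward for completing a sub-task is the case of a single positive quality per site.

It is convenient to express utility through goals. If a site has positive qualities $v_1<v_2<\cdots$, we create a goal "reach quality at least $v_\ell$ here" with weight $v_\ell-v_{\ell-1}$, where $v_0=0$. The utility is then the total weight of the goals achieved at least once. We write $G$ for the set of goals and $w$ for their weights.

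### Policies

A policy may be randomized and may depend on the entire history. $\mathrm{OPT}$ is the supremum of the expected utility with budget $B$. The *size* $I$ of an instance is its input length plus $\prod_j(B_j+1)$.

In *orienteering* we are given non-negative site prizes, two endpoints and a length bound. We seek a walk between the endpoints, within the bound, whose distinct sites have maximum total prize. We assume a deterministic polynomial-time algorithm that obtains a $1/\alpha$ fraction of the optimum on our map, with $1\le\alpha\le n$. The following values are available.

- With no driving, $\alpha=1$.
- On undirected maps, $\alpha=2+\epsilon$ (Chekuri, Korula and Pál 2012, with prizes handled by scaling).
- On directed maps, $\alpha=O(1)$ (Zhao and Xiao 2026).

### Reset, Resume and Visit-Once

An *attempt* lasts from entering a sub-process until it is aborted or the mission ends. We compare three conventions.

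- Under **reset**, every attempt starts in the initial private state.
- Under **resume**, an attempt starts where the previous attempt at that site ended.
- Under **visit-once**, there is at most one attempt per site.

In our version of reset, a failed attempt leaves no trace except its consumption. In particular, no shared variable records that it took place. A completed sub-task may be attempted again. If this is forbidden, a policy can simulate the repeated attempt instead, which only saves resources.

**Fact 1.** *Under reset, consider any policy with budget $B$ and any moment between attempts. The conditional expected weight of the goals achieved after that moment is at most $\mathrm{OPT}$.*

Indeed, a fresh rover can drive straight to the current site. It arrives with at least as much of every resource and can imitate the rest of the policy.

## Algorithms

Throughout this section we assume reset. We first replace the true resource levels by a randomized *ledger* that rarely changes. We show that a nearly optimal policy needs only a few long moves in the resulting game. We then choose one such move by orienteering, and combine moves so that no goal is counted much more than once.

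Fix $\epsilon\le1/10$ with $1/\epsilon$ an integer. Fix also a *margin* $\Delta\in\mathbb N^d$ with $\Delta\le B$. Our policy will use budget $B+\Delta$ and compete with $\mathrm{OPT}$ for budget $B$. The main case is $\Delta=0$. Put

$$\Lambda=\sum_{j=1}^d\Big(1+\Big\lceil\log_2\Big(2+\frac{B_j}{\Delta_j+1}\Big)\Big\rceil\Big),\qquad R=\frac{48\Lambda}{\epsilon^2},\qquad K=\frac{8R}{\epsilon},\qquad D=K\Lambda+1 .$$

### The Ledger Game

For each resource $j$, a ledger holds a *balance* $b_j$, a *unit* $h_j$ and a counter. Initially $b=B+\Delta$, the unit is $h_j=h^0_j=1+\lfloor\Delta_j/(4R)\rfloor$, and the counters are 0. The *spendable* amount of resource $j$ is $b_j-R(h_j-1)$.

A *charge* is a vector $\bar c$ in which each $\bar c_j$ is a non-negative multiple of $h_j$. Posting it subtracts $\bar c$ from $b$ and increments counter $j$ whenever $\bar c_j>0$. When counter $j$ reaches $K$, it returns to 0 and $h_j$ doubles. A *phase* of resource $j$ is a period during which $h_j$ is constant.

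In the ledger game, an attempt is run as if the available resources were the spendable amounts, which must be non-negative. If it is aborted with total consumption $c$, it is *settled* by posting

$$\bar c_j=h_j\lfloor c_j/h_j+\xi_j\rfloor,$$

where the $\xi_j$ are independent and uniform on $[0,1)$. Given $c$, the charge $\bar c_j$ has mean $c_j$ and is positive with probability $\min(1,c_j/h_j)$. An attempt causes an *event* if its charge is non-zero, or if it ends in an overrun or a stop.

A *state* is a site together with a ledger, and $s_0$ is the initial state. There is also a terminal state, reached by an overrun, by a stop, or by a move that ends with a negative spendable amount. From a state at site $x$ there are two kinds of move.

- A **sweep** declares an integer *allowance* $e$ with $0\le e\le\max_j(B_j+\Delta_j)$. It then drives and makes attempts adaptively, and must end almost surely. Whenever it is at a site $z$, the length it has driven must be at most $\rho(x,z)+e$. Attempts at $z$ use the ledger with its balance lowered by $\kappa(\rho(x,z)+e)$. The first event ends the sweep, and any charge is posted to this lowered ledger. If no event occurs, the sweep *closes* at some site $z$. It names an integer $t$ between the length driven and $\rho(x,z)+e$, and the balance is lowered by $\kappa t$.
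- A **write-off** drives straight to a site $z$, lowers the balance by $\kappa t$ for some integer $t\ge\rho(x,z)$, and posts any charge.

Every non-terminal state in which a sweep can end can also be reached by a write-off.

The *excess* of a walk is its length minus the distance from its first site to its last. By the triangle inequality, no sub-walk has larger excess. So a sweep can follow any walk of excess at most $e$.

The ledger changes rarely. We have $Kh_j^0\ge\Delta_j+1$. If $p$ phases of resource $j$ have been completed and the game continues, then $(2^p-1)(\Delta_j+1)\le B_j+\Delta_j$. Hence settlements take place in at most $\Lambda$ phases over all resources, and **a play has at most $D$ events**.

**Lemma 1.** *Start from any moment between attempts of any play. With probability at least $1-\epsilon$, at every later moment between attempts and for every $j$,*

$$\Big|\sum(c_j-\bar c_j)\Big|\le R(h_j-1),\tag{1}$$

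*where the sum is over the attempts settled since the start.*

*Proof.* The sum is a martingale. Its increments vanish when $h_j=1$. In general their conditional variance is at most $h_j^2\Pr(\bar c_j>0\mid c)$. A phase contains at most $K$ positive charges. So the martingale stopped at the end of the phase with unit $h$ has second moment at most $K(h^2+h^2/4+\cdots)=4Kh^2/3$.

For $h\ge2$ we have $h-1\ge h/2$. By Kolmogorov's maximal inequality, the absolute value exceeds $R(h-1)$ by the end of that phase with probability at most $6K/R^2$. Units never decrease, so a union bound over the phases gives failure probability at most $6K\Lambda/R^2=\epsilon$. □

A *controller* is a randomized finite-state policy for the ledger game.

**Lemma 2.** *Given a controller with expected utility $F$ from $s_0$, we can compute in polynomial time a real policy with budget $B+\Delta$ and expected utility at least $(1-\epsilon)F$.*

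*Proof.* For each reachable configuration of the controller between attempts, compute the expected weight of the goals achieved from there on. This takes one linear system per goal. Choose a configuration with the largest value $F^*\ge F$.

The real rover drives straight to the site of this configuration and runs the controller from there, maintaining the ledger. It stops if (1) fails. The ledger used for an attempt has been charged for at least the distance that the real rover has driven. So while (1) holds, the real resources are at least the spendable amounts, and every attempt can be carried out. If a drive is unaffordable, the same inequality shows that the controller can make no further attempt, and the rover stops at no loss.

Bound (1) fails with probability at most $\epsilon$. By the choice of configuration, the conditional expected loss is then at most $F^*$. □

### Few Sweeps Suffice

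A sweep is *stationary* if it has allowance 0 and does not drive. It is *calm* if, at every moment between its attempts, the conditional probability of an event in the rest of the sweep is at most $\epsilon$.

For a state $s$ and non-negative goal weights $w'$, let $V_k(s,w')$ be the supremum of the expected $w'$-weight of the goals achieved from $s$ by at most $k$ sweeps, each of them stationary or calm. Put

$$J=\frac{4(D+1)}{\epsilon},\qquad m=\frac6\epsilon\Big(\frac D\epsilon+1\Big)+D+2J\Lambda+1=O(\Lambda^3/\epsilon^5).$$

**Lemma 3.** $V_m(s_0,w)\ge(1-6\epsilon)\,\mathrm{OPT}$.

*Proof.* By monotone convergence, policies with a bounded number of steps have values approaching $\mathrm{OPT}$. Let $\pi$ be such a policy, and assume that it never starts a drive it cannot afford. A ledger player will follow a *shadow* run of $\pi$ while leaving out a small random part of it. The resources saved will pay for the imprecision of the ledger.

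*Segments.* Cut the shadow run into segments, using a parameter $e$ whose initial value is

$$e^0=\Big\lfloor\min_{j:\kappa_j>0}\frac{\Delta_j}{2\kappa_j(D+1)}\Big\rfloor .$$

A segment ends with the first drive that makes its excess larger than $e$. Every $J$ segments form a *stage*, after which $e$ is replaced by $2e+1$.

For the minimizing $j$ we have $\kappa_jJ(e^0+1)\ge\Delta_j+1$. So $p$ complete stages consume at least $(2^p-1)(\Delta_j+1)$ of resource $j$, and there are at most $\Lambda$ stages. Also, $e$ stays a legal allowance, since a complete stage has length at least $J(e+1)\ge 2e+1$.

*The player.* Independently, each segment is *dropped* with probability $\epsilon$ and each attempt is *skipped* with probability $\epsilon$.

- For a dropped segment, the player simulates the whole segment and then drives straight to its last site. This saves a distance of at least $e+1$.
- In a kept segment, it follows the drives, simulates the skipped attempts and performs the others. It chooses actions as $\pi$ does, and stops when the shadow overruns or stops.

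The shadow run is thus an exact run of $\pi$, independent of the player's coins.

Before performing an attempt, the player computes the conditional probability $q$ that it will cause an event. Let $Q$ be the sum of these probabilities so far. The player quits as soon as one of the following holds between attempts.

- (a) Bound (1) has failed.
- (b) A phase of some resource $j$, with unit $h$, has ended, and the skipped attempts of kept segments during that phase consumed less than $4Rh$ of resource $j$.
- (c) A stage has ended with fewer than $2(D+1)$ dropped segments.
- (d) $Q>D/\epsilon$.

*Packaging into sweeps.* A performed attempt with $q>\epsilon/2$ is a stationary sweep of its own. The last drive of a kept segment, and the direct drive of a dropped one, are sweeps with allowance 0 and no attempts.

Everything else is grouped into sweeps with allowance $e$. Such a sweep closes, naming its true length, when its values of $q$ sum to more than $\epsilon/2$, when a stationary sweep or the last drive of the segment comes next, or when the run ends. Its values of $q$ sum to at most $\epsilon$, so it is calm.

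We always have $Q\le D/\epsilon+1$. There are at most $2Q/\epsilon$ stationary sweeps, at most as many sweeps closed just before one, and at most as many closed by their sum. At most $D$ sweeps end in an event, and at most $2J\Lambda+1$ are left. The total is at most $m$.

*The player can follow the shadow until it quits.* A sweep ended by an event overcharges distance by at most the current $e$. So does an attempt within the current sweep. The charged distance therefore exceeds the driven distance by at most $(D+1)e$.

Let $S_j$ be the consumption of resource $j$ by the simulated attempts, and let $\sigma$ be the distance saved. By (1), the spendable amount of resource $j$ exceeds the shadow's remaining amount by at least

$$\Big[\frac{\Delta_j}2+S_j-2R(h_j-1)\Big]+\Big[\frac{\Delta_j}2+\kappa_j\big(\sigma-(D+1)e\big)\Big].$$

In the first phase, the first bracket is non-negative by the choice of $h_j^0$. In a later phase, (b) has not occurred, so $S_j\ge4R(h_j/2)$.

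In the first stage, the second bracket is non-negative by the choice of $e^0$. In a later stage, (c) has not occurred, so $\sigma\ge2(D+1)\cdot(e+1)/2$.

Thus the player always has at least the shadow's resources. In particular, $q$ does not depend on the packaging.

*The player rarely quits.* Condition (a) has probability at most $\epsilon$, by Lemma 1. So does (d), by Markov's inequality, since $\mathbb E Q\le D$. By Chebyshev's inequality, a given stage causes (c) with probability at most $1/(D+1)$, and $\Lambda/(D+1)\le\epsilon$.

For (b), fix a phase of resource $j$ with unit $h$. For each attempt of a kept segment in this phase, put $y=\min(1,c_j/h)$, or $y=0$ if the attempt does not end in *Abort*. Form a sum as follows. Add $(1-\epsilon)y$ if the attempt is skipped, and subtract $\epsilon$ if it is performed and $\bar c_j>0$.

Given $y$, this increment has mean zero and second moment at most

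$$\epsilon(1-\epsilon)y=\epsilon\Pr(\text{performed and }\bar c_j>0\mid y).$$

So the sum has second moment at most $\epsilon K$. If this phase causes (b), the sum is below $4R-\epsilon K=-\epsilon K/2$. That has probability at most $4/(\epsilon K)$, and $4\Lambda/(\epsilon K)\le\epsilon$.

*Value.* Credit each goal to the shadow attempt that first achieves it. That attempt is neither skipped nor dropped with probability $(1-\epsilon)^2$, independently of the shadow run. The player quits with probability at most $4\epsilon$. By Fact 1, the goals credited afterwards have expected weight at most $4\epsilon\,\mathrm{OPT}$. Letting the value of $\pi$ tend to $\mathrm{OPT}$ gives $V_m(s_0,w)\ge((1-\epsilon)^2-4\epsilon)\mathrm{OPT}$. □

### Choosing One Move

Put $a=\alpha/(1-\epsilon)$ and $\eta=\epsilon/(2m)$. Fix a state $s$ at site $x$ and goal weights $w'$. Fix also *abort values* $U(s')\ge0$ for all states, with $U=0$ at the terminal state. For a move, let $H$ be the $w'$-weight of the goals it achieves and let $s'$ be the state in which it ends. Define

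$$\text{score}=\mathbb E[H+U(s')],\qquad\text{boosted score}=\mathbb E[aH+U(s')].$$

For an allowance $e$ and a site $z$, the *local MDP* describes repeated attempts at $z$, using the ledger lowered by $\kappa(\rho(x,z)+e)$. It ends when an event occurs or when the planner leaves between attempts. Its state records the highest quality so far and, during an attempt, the private state and the remaining resources.

This MDP has polynomial size and can be ended at any time, by leaving or stopping. For any terminal payoff, linear programming therefore gives an optimal deterministic stationary policy that ends almost surely (Puterman 1994). We call such a policy a *macro*.

The procedure $\mathrm{Move}(s,w',U)$ returns the move with the highest boosted score among the following candidates.

1. Every write-off to a non-terminal state.
2. For each $e$ and $z$: drive straight to $z$, and run the macro for the payoff $H+U(s')$. If there is no event, close with length $\rho(x,z)$.

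Let $\lambda_0$ be the highest score among these two groups.

3. For each $e$ and each $\lambda=\lambda_0(1+i\eta)$ with $i=0,\dots,n/\eta$, compute at every site $y$ the macro for the payoff
$$H-\mathbf 1_{\text{event}}\,(\lambda-U(s')).$$
Let $p_y$ be its value. Since the macro may leave at once, $p_y\ge0$. For each $z$ and each integer $t\in[\rho(x,z),\rho(x,z)+e]$, call the orienteering algorithm with prizes $p$, endpoints $x,z$ and bound $t$. The candidate follows the returned walk, runs the macro of each site on first arrival, and closes with length $t$.

**Lemma 4.** *The boosted score of the returned move is at least $S/(1+\eta)$, where $S$ is the score of any stationary or calm sweep from $s$.*

*Proof.* By reset, the attempts that a sweep makes at one site form a policy for the local MDP of that site. Whatever happens elsewhere acts only as outside randomization.

Group 2 therefore shows that a stationary sweep has score at most $\lambda_0$. It also shows that any sweep gains expected weight at most $\lambda_0$ at each single site. Group 1 shows that $U(s')\le\lambda_0$ wherever a sweep ends. Hence $S\le(n+1)\lambda_0$.

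If $S\le\lambda_0$ we are done, since a boosted score is at least the score. Otherwise the sweep is calm, and group 3 tries some $\lambda$ with $\lambda_0\le\lambda\le S\le(1+\eta)\lambda$. Conditioning on the sweep's allowance, we may assume that it is fixed. Consider the prizes $p$ for this allowance and this $\lambda$.

Let $N$ denote the outcome that the sweep has no event. Let $X_y$ be the weight gained at site $y$, minus $\lambda-U(s')$ if an event occurs at $y$. Then

$$H+U(s')-\lambda=\sum_yX_y+\mathbf 1_N\,(U(s')-\lambda).$$

Optimality of the macro, followed by calmness, gives

$$\mathbb EX_y\le p_y\Pr(y\text{ is visited})\le\frac{p_y}{1-\epsilon}\Pr(y\text{ is visited, and }N).$$

Write $p(W)$ for the total prize of the distinct sites on the sweep's walk $W$. We obtain

$$0\le S-\lambda\le\mathbb E\Big[\mathbf 1_N\Big(\frac{p(W)}{1-\epsilon}+U(s')-\lambda\Big)\Big].$$

Since $\Pr(N)>0$, some execution without an event makes the inner bracket non-negative. Say it closes at $z$ with length $t$, in state $s^*$. The walk $W'$ returned for $(z,t)$ then satisfies $a\,p(W')+U(s^*)\ge\lambda$.

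Now consider the candidate built from $W'$. Let $\sigma_y$ be the probability that it reaches $y$ without an event. Let $\sigma\le\sigma_y$ be the probability that it has no event at all. Let $g_y$ and $l_y$ be the expectations of $H$ and of $\mathbf 1_{\text{event}}(\lambda-U(s'))$ under the macro at $y$, so that $p_y=g_y-l_y$.

We have $l_y\ge0$, because $\lambda\ge\lambda_0$. As $a\ge1$, it follows that $ag_y-l_y\ge ap_y\ge0$. The candidate's boosted score minus $\lambda$ is therefore

$$\sum_{y\in W'}\sigma_y(ag_y-l_y)+\sigma(U(s^*)-\lambda)\ \ge\ \sigma\big(a\,p(W')+U(s^*)-\lambda\big)\ \ge\ 0 .\qquad\square$$

### The Capped Abort-Update Algorithm

Backward induction with Lemma 4 alone could claim the same goal in every sweep. To prevent this, each plan carries a vector of *claims*, capped at 1. Goals that are claimed too often are discounted, and the children are solved again.

Put $\beta=1+a$, $\gamma=\eta/\beta^2$ and $T=\lceil\beta^2/\eta^2\rceil$.

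> **Algorithm 1:** $\mathrm{Plan}(k,s,w)$
>
> 1. If $k=0$ or $s$ is terminal, return the controller that stops, with claims $Y=0$.
> 2. Set $r^1_g=0$ for every goal $g$.
> 3. For $i=1,\dots,T$:
>    - Set $w^i_g=(1-r^i_g)\,w_g$ for every $g$.
>    - For every state $s'$, compute $(C^i(s'),Y^i(s'))=\mathrm{Plan}(k-1,s',w^i)$, and set $U^i(s')=w^i\cdot Y^i(s')$.
>    - Compute $\mu^i=\mathrm{Move}(s,w^i,U^i)$.
>    - Set $Z^i_g=a\Pr(\mu^i\text{ achieves }g)+\mathbb E[Y^i_g(s')]$, where $s'$ is the state in which $\mu^i$ ends.
>    - Set $r^{i+1}_g$ to $r^i_g+\gamma(Z^i_g-1)$, clipped to $[0,1]$.
> 4. Return the controller that draws $i$ uniformly, makes the move $\mu^i$ and continues with $C^i(s')$. Its claims are $Y_g=\min\big(1,\frac1T\sum_iZ^i_g\big)$.

We run $\mathrm{Plan}(m,s_0,w)$ and apply Lemma 2 to the result.

**Theorem 1.** *For a rover SOSP under reset, this deterministic algorithm computes a policy with budget $B+\Delta$ and expected utility at least*

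$$\frac{1-9\epsilon}{\alpha+1}\,\mathrm{OPT}.$$

*It runs in time $I^{O(\Lambda^3\epsilon^{-5}\log(\Lambda/\epsilon))}$. For fixed $\epsilon$, this is $2^{\mathrm{polylog}\,I}$ when $\Delta=0$, for any number of resources. It is polynomial when $\Delta=\lfloor\epsilon B\rfloor$ and $d$ is fixed.*

*Proof.* We show by induction on $k$, for all states and all non-negative weights, that

- (P1) the returned controller achieves each goal $g$ with probability at least $Y_g/\beta$;
- (P2) $w\cdot Y\ge(1+\eta)^{-2k}\,V_k(s,w)$.

Both statements are trivial in step 1.

*Property (P1).* Fix $i$ and $g$, and let $A$ indicate that $\mu^i$ achieves $g$. By reset and induction, whatever happened during the move, the continuation achieves $g$ with probability at least $Y^i_g(s')/\beta$. Since $Y^i_g(s')\le1$, the overall probability is at least

$$\mathbb E\Big[A+(1-A)\frac{Y^i_g(s')}\beta\Big]\ \ge\ \mathbb E\Big[\Big(1-\frac1\beta\Big)A+\frac{Y^i_g(s')}\beta\Big]\ =\ \frac{Z^i_g}\beta .$$

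Averaging over $i$ gives (P1). The inequality also shows that $0\le Z^i_g\le\beta$.

*Property (P2).* Take any policy admitted in the definition of $V_k(s,w^i)$. By induction, the expected score of its first sweep under $U^i$ is at least $(1+\eta)^{-2(k-1)}$ times its value. The boosted score of $\mu^i$ is $w^i\cdot Z^i$. So Lemma 4 gives

$$w^i\cdot Z^i\ge(1+\eta)^{-(2k-1)}V_k(s,w^i).$$

A goal counts at most once, so $V_k(s,w)\le V_k(s,w^i)+w\cdot r^i$. Hence, for every $i$,

$$(1+\eta)^{-(2k-1)}V_k(s,w)\le\sum_gw_g\big[(1-r^i_g)Z^i_g+r^i_g\big].$$

It remains to prove, for each goal, that

$$\sum_i\big[(1-r^i)Z^i+r^i\big]\le(1+\eta)\min\Big(T,\sum_iZ^i\Big),\tag{2}$$

where we have dropped the subscript $g$.

Put $x^i=Z^i-1$, so that $|x^i|\le\beta$. The summand in (2) equals both $1+(1-r^i)x^i$ and $Z^i-r^ix^i$. Clipping does not increase the distance to a point of $[0,1]$, so for $c\in\{0,1\}$,

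$$(r^{i+1}-c)^2\le(r^i-c)^2+2\gamma x^i(r^i-c)+\gamma^2\beta^2.\tag{3}$$

Summing (3) with $c=1$ gives

$$\sum_i(1-r^i)x^i\le\frac1{2\gamma}+\frac{\gamma\beta^2T}2\le\eta T .$$

This proves the first bound in (2).

For the second bound, let $P$ be the number of rounds with $r^{i+1}>0$. A maximal run of such rounds starts from $r^i=0$ and is never clipped at 0. So its values $x^i$ have positive sum, and therefore $P\le\sum_iZ^i$.

When $c=0$, the last term of (3) can be omitted in rounds with $r^i=r^{i+1}=0$. There are at most $2P$ other rounds. Summing gives

$$-\sum_ir^ix^i\le\gamma\beta^2P\le\eta\sum_iZ^i .$$

This proves (2), and with it (P2).

*The ratio.* We have $(1+\eta)^{-2m}\ge1-\epsilon$ and $1/\beta\ge(1-\epsilon)/(\alpha+1)$. Combining (P1) and (P2) with Lemmas 3 and 2 gives expected utility at least $(1-\epsilon)^3(1-6\epsilon)\mathrm{OPT}/(\alpha+1)$.

*The running time.* There are at most $1+n(K\Lambda)^d\prod_j(B_j+\Delta_j+1)$ states. Since $2^d\le I$, both this number and $T$ are $I^{O(\log(\Lambda/\epsilon))}$. The recursion has depth $m$, so it makes $I^{O(m\log(\Lambda/\epsilon))}$ calls.

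Macros are deterministic, so their outcome probabilities have bit length polynomial in $I$, whatever weights produced them. The claims are built from these probabilities by sums, products and caps along the recursion tree. Hence all numbers have length polynomial in the size of that tree.

Finally, $\Lambda=O(\log I)$ always, and $\Lambda=O(d\log(1/\epsilon))$ when $\Delta=\lfloor\epsilon B\rfloor$. □

After rescaling $\epsilon$, the ratio is $2+\epsilon$ with no driving, $3+\epsilon$ on undirected maps, and constant on directed maps. When $\Delta=0$, the number $(1-\epsilon)F^*$ from Lemma 2 also estimates $\mathrm{OPT}$ within this ratio.

## Hardness Results

We now show that Theorem 1 fails under the other two conventions. Both proofs use the following consequence of the PCP theorem and parallel repetition (Arora et al. 1998; Raz 1998; see Feige 1998 for regularity).

**Fact 2.** *There is a constant $c>0$ with the following property. From a 3SAT formula $\varphi$ and an integer $k$, one can build in time $|\varphi|^{O(k)}$ a biregular bipartite graph $\Gamma^k$, with $2^{O(k)}$ labels and a non-empty relation on each edge. If $\varphi$ is satisfiable, some labeling satisfies every edge. Otherwise no labeling satisfies more than a $2^{-ck}$ fraction of the edges.*

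One obstacle is common to both reductions. The planner can leave a sub-task out and act as if its random outcome had been the most convenient one. We overcome this by making the random outcome of each round much longer than all later outcomes together. Symbols in this section are local to each proof.

### Resumable Sub-Tasks

**Theorem 2.** *Unless NP has quasi-polynomial algorithms, no algorithm running in time $2^{\mathrm{polylog}\,I}$ estimates $\mathrm{OPT}$ within a constant factor under resume. This holds with one resource and no driving.*

*Proof.* Fix a constant $q$. We construct an instance with $\mathrm{OPT}\ge q$ if $\varphi$ is satisfiable, and $\mathrm{OPT}\le3$ otherwise.

*Transcripts.* There are $q$ rounds. The *share* $r_t$ of round $t$ consists of one edge of $\Gamma^{k_t}$ for each pair $u,v$ with $t<u<v\le q$. The left endpoint of this edge is a question for round $u$, and its right endpoint is a question for round $v$. An *answer* $a_u$ labels all the questions for round $u$.

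A transcript $(a_1,r_1,\dots,a_t,r_t)$ is *valid* if it satisfies every edge of which it labels both ends. Transcripts are encoded with fields of fixed length.

Let $\ell_t$ be the total bit length of the shares after round $t$. Working backwards, choose each $k_t$ minimal with $2^{\ell_t-ck_t}\le q^{-4}$. Since $q$ is constant, transcripts have length $\mathrm{polylog}\,|\varphi|$.

*Slots.* One resource can simulate $L$ ordered slots. Set $B=2^{L+1}$. *Claiming* slot $j$ requires the consumption so far to be less than $2^j$, which is a threshold, and it consumes $2^j$. A sequence of claims is possible exactly when it is strictly increasing.

The first $q$ slots are *tokens*. For each pair $t<u$ and each bit position $i$ of a $t$-round transcript, there are two further slots, $(t,u,i,0)$ and $(t,u,i,1)$.

*Sub-tasks.* There is a sub-task for each round $t$ and each possible list of questions for that round. All its private states are exit states. It reaches quality 1 by taking the following steps.

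1. It commits to an answer $a_t$. This action has threshold $B$ and consumes nothing.
2. In one action, it chooses a transcript of the earlier rounds, claims token $t$, and receives a uniformly random share $r_t$. The chosen transcript must produce this sub-task's questions and be valid together with $a_t$.
3. Let $x$ be its resulting $t$-round transcript. It claims the slots $(t,u,i,x_i)$ for all $u>t$ and the slots $(u,t,i,1-x_i)$ for all $u<t$, in increasing order and one action at a time.

The instance has quasi-polynomial size. Two finished sub-tasks belong to different rounds, because of the tokens. The transcript of the later one extends that of the earlier one, since otherwise they would both need the same slot.

*If $\varphi$ is satisfiable,* commit every sub-task to a satisfying labeling. Perform step 2 for rounds $1,\dots,q$ with the true transcript. Then claim the remaining slots in increasing order, switching between sub-tasks as needed. This earns $q$.

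*If $\varphi$ is unsatisfiable,* fix a deterministic policy. All commitments precede all claims, and hence all randomness, so they are fixed.

Fix $t<u<v$, and let $e$ be the edge of $r_t$ that belongs to the pair $u,v$. Condition on the history up to the choice made when token $t$ is claimed, and on the other edges of $r_t$. Then $e$ is uniform.

Suppose that sub-tasks of rounds $t,u,v$ all finish. The transcript of the last one contains the first one's shares $r_1,\dots,r_t$, followed by one of at most $2^{\ell_t}$ lists of later shares. For each such list, the identity of the round-$u$ sub-task depends on $e$ only through its left endpoint. The identity of the round-$v$ sub-task depends on $e$ only through its right endpoint. Their commitments thus define a labeling of $\Gamma^{k_t}$, and validity requires it to satisfy $e$.

So all three finish with probability at most $2^{\ell_t-ck_t}\le q^{-4}$. There are fewer than $q^3$ triples, and the utility never exceeds $q$. Hence $\mathrm{OPT}\le2+q\cdot q^3\cdot q^{-4}=3$. □

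### Visit-Once Sub-Tasks

Under visit-once, a failed attempt destroys an opportunity that might have been worth more later. We first build a gadget in which only a satisfying assignment tells the planner which sub-tasks are safe to use up.

**Lemma 5.** *For every constant $\theta>0$, one can build from $\varphi$ in polynomial time a set $W$ and a set of tests. Each test has a non-empty family of subsets of $W$, called its options, and all options have the same size. Moreover:*

- *If $\varphi$ is satisfiable, some set $W_0\subseteq W$ with $|W_0|=|W|/2$ contains an option of every test.*
- *Otherwise, for every $f:W\to[0,1]$ and a uniformly random test,*
$$\mathbb E\big[\min_{S}\operatorname{avg}_Sf\big]\ge\operatorname{avg}_Wf-\theta/4,$$
*where $S$ ranges over the options of the test.*

*Proof.* There are $p$ provers. A test consists of an edge of $\Gamma^k$ for each ordered pair $(i,j)$ of distinct provers. Prover $i$ sees the left endpoint of this edge, and prover $j$ sees its right endpoint. The question $v_i$ of each prover is then uniform in a common set $\mathcal Q$. Its answer is a tuple of labels from a common set $\Sigma$.

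Put $W=[p]\times\mathcal Q\times\{0,1\}^\Sigma$. Each list of answers $(a_1,\dots,a_p)$ that satisfies all edges of a test gives the option

$$\{(i,v_i,x): i\in[p],\ x_{a_i}=0\}.$$

If $\varphi$ is satisfiable, let $W_0$ consist of the triples $(i,v,x)$ in which $x$ is 0 at the answer that a satisfying labeling gives to $v$.

Suppose that $\varphi$ is unsatisfiable. Restricting $f(i,v,\cdot)$ to $x_a=0$ changes its mean by a Fourier coefficient. Call $a$ *influential* for $(i,v)$ if this change exceeds $\zeta$ in absolute value. By Parseval's identity, at most $\zeta^{-2}$ answers are influential.

Fix two provers and condition on all edges except one that they share. Choosing influential answers at random defines a labeling of $\Gamma^k$. So the two provers have influential answers that satisfy this edge with probability at most $\zeta^{-4}2^{-ck}$.

Unless this happens for some pair, every option uses at most one influential answer. Its average is then at least the average of the means of $f(i,v_i,\cdot)$, minus $\zeta+1/p$. The expected loss is therefore at most $\zeta+1/p+p^2\zeta^{-4}2^{-ck}$. This is at most $\theta/4$ for suitable constants $\zeta,p,k$. □

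**Theorem 3.** *Unless NP has quasi-polynomial algorithms, no algorithm running in time $2^{\mathrm{polylog}\,I}$ estimates $\mathrm{OPT}$ within a constant factor under visit-once, when the number of resources is unrestricted. This holds with no driving and with a single goal of weight 1 per site.*

*Proof.* Fix a constant $q$ and apply Lemma 5 with $\theta=q^{-1/2}$. We construct an instance with $\mathrm{OPT}\ge q/3$ if $\varphi$ is satisfiable, and $\mathrm{OPT}\le3\sqrt q+1$ otherwise.

*Transcripts.* Put $\mathcal U_{q+1}=\{0\}$ and $\mathcal U_t=[M_t]\times W\times\mathcal U_{t+1}$, and regard each $\mathcal U_t$ as a cyclic group. For each $y\in[M_t]$, the share $r_t$ lists a test $e_y$ and a shift $z_y\in\mathcal U_{t+1}$. The answer $a_t$ selects an option $S_y$ of each $e_y$.

A full transcript is $(r_1,a_1,\dots,r_q,a_q)$, with fields of fixed length. Let $\ell_t$ be the bit length of its part after round $t$. Working backwards, set $M_t=8q(\ell_t+q)$. The transcript length and $\log|\mathcal U_1|$ are $\mathrm{polylog}\,|\varphi|$.

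*Sub-tasks.* The sub-tasks are the $n$ elements of $\mathcal U_1$. All of them are *active* in round 1, with their own names as *addresses*. A sub-task active in round $t$ with address $(y,x,u)$ stays active in round $t+1$ exactly when $x\in S_y$. Its new address is then $u-z_y$.

The number $A_t$ of sub-tasks active in round $t$ does not depend on the transcript. Every address in $\mathcal U_t$ is carried by equally many of them.

Each bit position of the transcript has two resources, one for each value, both with budget $n$. *Writing* a value consumes one unit of its resource and requires the opposite resource to be untouched. So a written bit can be written again but never changed.

A sub-task has an action for each round $t$ and each transcript of the earlier rounds that makes it active in round $t$. This action requires all resources belonging to $r_t$ to be untouched, and it writes the chosen transcript. With probability $1/A_t$ it also *succeeds*: it reaches quality 1 and writes a uniformly random $r_t$. Afterwards only *Abort* is available.

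No overrun is possible. Rounds are played in increasing order, all attempts in a round use the same earlier transcript, and each round has at most one success. The size $I$ is quasi-polynomial.

*If $\varphi$ is satisfiable,* in round $t$ attempt the active sub-tasks whose address $(y,x,u)$ has $x\notin W_0$, until one succeeds. If none does, choose $r_t$ arbitrarily. Then answer with options inside $W_0$, so that no sub-task active in the next round has been used. Each round succeeds with probability $1-(1-1/A_t)^{A_t/2}\ge1/3$.

*If $\varphi$ is unsatisfiable,* fix a policy, and complete its transcript arbitrarily at the end. Call the sub-tasks active in round $q+1$ *survivors*. Let $D_t$ be the set attempted in round $t$, and put $\delta_t=|D_t|/A_t$. A round succeeds with $\delta_t\le\theta$ with probability at most $\theta$.

We claim the following. Given a success in round $t$, with probability at least $1-1/q$ the set $D_t$ contains at least a $\delta_t-\theta/2$ fraction of the survivors, however the transcript continues.

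At the moment of success, $D_t$ is fixed and $r_t$ is fresh. For each address in $\mathcal U_t$, let $f$ be the fraction of the active sub-tasks with that address that lie in $D_t$. Then $f$ has mean $\delta_t$.

Fix the part of the transcript after round $t$. It determines the set $F\subseteq\mathcal U_{t+1}$ of addresses that survive. Define

$$X_y=\min_{S\text{ an option of }e_y}\ \operatorname{avg}_{\{y\}\times S\times(F+z_y)}f .$$

For every answer $a_t$, the fraction of the survivors that lie in $D_t$ is at least the average of the $X_y$.

Apply Lemma 5 for fixed $z_y$, and then average over the uniform shift $z_y$. This gives $\mathbb EX_y\ge\operatorname{avg}f(y,\cdot,\cdot)-\theta/4$. The $X_y$ are independent and lie in $[0,1]$. By Hoeffding's inequality, their average is below $\delta_t-\theta/2$ with probability at most

$$\exp(-M_t\theta^2/8)=e^{-\ell_t-q}.$$

A union bound over the at most $2^{\ell_t}$ later parts proves the claim.

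The sets $D_t$ are disjoint. So at most $2/\theta$ successful rounds have $\delta_t>\theta$ and satisfy the conclusion of the claim. The expected number of successful rounds that violate it is at most 1. Hence $\mathrm{OPT}\le\theta q+2/\theta+1=3\sqrt q+1$. □

## Summary and Related Work

For rover SOSPs with reset, the exponential root process can be replaced by local MDPs and deterministic orienteering, at a constant loss and in quasi-polynomial time. Under the stated complexity assumption, this is impossible if sub-tasks remember their progress, and also if failed sub-tasks cannot be retried. Thus imposing visit-once makes the problem harder to approximate, although it leaves the planner fewer policies.

The hierarchy, the reset assumption and the use of abort values come from Meuleau, Brafman and Benazera (2006). The closest approximation results concern *correlated orienteering* (Gupta et al. 2012; Bansal and Nagarajan 2015). There, each site of an undirected map has one job, which is run at most once and without interruption, and has correlated size $S$ and reward $R$. In *correlated knapsack orienteering*, jobs and travel have separate budgets. For both problems, Alemán Espinosa and Swamy (2024) obtain a ratio doubly logarithmic in the processing budget, in quasi-polynomial time. Their policies are non-adaptive, and such policies cannot achieve a constant ratio.

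Both problems fit our reset model, because a job offers no choice of action. Its sub-process first declares a threshold $\tau$ that the remaining processing budget meets, and thereby reaches quality $\mathbb E[R\mathbf 1_{S\le\tau}]$. It must then consume $S$ before it can abort. An original policy keeps its value by declaring the true remaining budget. Conversely, a reset policy can run each job at its first declaration and simulate the repeats. The job's expected reward is then at least every quality reached at that site.

Theorem 1 therefore gives ratio $3+\epsilon$ for both problems. Our running time has a larger exponent than theirs, and it is quasi-polynomial in the numerical values of all budgets.

Other earlier results cover different parts of our setting. Ma (2018) obtains constant ratios for MDP sub-tasks with one resource and no driving, even when they are resumable. His actions have no thresholds, and the proof of Theorem 2 relies on thresholds. The ratios of Dean, Goemans and Vondrák (2005) for stochastic packing grow with $d$, but their running time is polynomial in $d$. Fu, Li and Xu (2018) give an approximation scheme for a constant number of monotone shared states. For general MDPs with submodular rewards, Rohwedder and Zenklusen (2026) obtain a ratio logarithmic in the horizon in quasi-polynomial time, also by conditioning on a short history.

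Several of our tools have earlier sources:

- Creating slack by discarding jobs at random is standard in stochastic packing and orienteering (Gupta et al. 2012).
- Cutting an adaptive policy into blocks goes back to Bhalgat, Goel and Khanna (2011).
- Excess was introduced by Blum et al. (2007). Friggstad and Swamy (2021) use it at geometric scales to handle deadlines.
- The ledger resembles the approximate counters of Morris (1978).
- Guha and Munagala (2009) use priced local policies as orienteering prizes.
- The update of $r$ is online gradient descent (Zinkevich 2003).
- The reductions draw on multi-prover systems (Feige 1998), layered constraints (Dinur et al. 2005) and the long code (Bellare, Goldreich and Sudan 1998).

The exponents in Theorem 1 are large, and we make no claim about practical performance. We do not treat random driving costs, replenishable resources, or other shared variables such as target tracking. We also do not know whether the additive 1 in the ratio is necessary.
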